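# Learning Non-linear Latent Hierarchical Causal Models in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent hierarchical causal models explain measured variables through several layers of hidden causes. For continuous latent variables and non-linear mechanisms, existing identifiability results assume that the latent variables can be recovered exactly or summarized by low-dimensional sufficient statistics. They do not say how much data a deep hierarchy requires. We answer this question for a nonparametric class that needs neither assumption. Variables are bounded and may have several parents. Each follows an exponential family with an unknown base density and an unknown analytic link, and each latent variable has at least $b\ge2$ monotone pure children. We prove that the whole graph can be learned with polynomial time and samples, at any depth. If correlations along pure paths decay no faster than $\lambda^{\text{length}}$ and $b\lambda^2>1$, then $\Theta(\log n)$ samples are necessary and sufficient for $n$ measured variables, as for a single latent layer. If $b\lambda^2<1$, polynomially many samples are necessary. The main tool is a rank constraint on moment matrices of constant size, with a spectral gap independent of depth.

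## 1 Introduction

Causal discovery with latent variables asks which hidden causes produced the data and how they influence each other. In a latent hierarchy, many of these causes have no measured children. For linear models, ranks of cross-covariance matrices reveal the structure (Silva et al., 2006; Huang et al., 2022; Dong et al., 2023).

Non-linear models are much less well understood. Kong et al. (2023) identify hierarchies whose latent variables are deterministic functions of the measurements. Prashant et al. (2025) remove determinism by using the Jacobian rank of a conditional expectation. In exchange, they require a differentiable sufficient statistic whose dimension equals the number of latent variables involved, and they suggest that this requirement may be unnecessary. It can fail for a single latent variable with two non-linear children (Appendix B).

Prashant et al. are also motivated by two weaknesses of layer-by-layer discovery: poor scaling and error propagation. Identifiability alone does not address either. A deep latent variable is seen through a long composition of unknown integral operators, and inverting even one of them is severely ill-posed. It is therefore unclear whether a feasible number of samples determines the upper layers.

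We show that it does, for the class defined in Section 3. Our contributions are:

1. **A stable non-linear rank constraint.** One singular value of a constant-size moment matrix detects whether a set of variables has fewer parents than members. The gap is uniform over the class and over all depths (Theorem 1).
2. **Polynomial-time recovery.** Every graph in the class is learned with polynomial time and samples, including the number of layers and the variables with several parents. When $b\lambda^2>1$, $O(\log n)$ samples suffice (Theorem 2).
3. **A sharp threshold.** The logarithmic bound is optimal, and $n^{\Omega(1)}$ samples are needed when $b\lambda^2<1$ (Theorem 3).

To our knowledge, this is the first finite-sample guarantee for recovering non-linear hierarchies of continuous latent variables with noise at every node.

## 2 Related Work

**Non-linear latent structure.** We use the layered graphs with pure children of Prashant et al. (2025). Our three recovery rules parallel their Lemmas 1–3. Li et al. (2026) give a cross-Hessian rank constraint that is exact when conditional scores are affine in the latent variables, and apply it to one-factor measurement models. Kim and Zhou (2026) bound the recovery error for non-linear factor structures that can be found by thresholding pairwise dependence. Zheng et al. (2025), following Hu and Schennach (2008), assume injective measurement operators. We derive the quantitative form of injectivity that we need from the pure children.

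**Sample complexity of latent trees.** The condition $b\lambda^2>1$ is due to Kesten and Stigum (1966). Steel conjectured that it governs the sample complexity of learning binary symmetric trees, which Mossel (2004) and Daskalakis et al. (2011) proved. Mossel et al. (2013) obtain $O(\log^2n)$ samples for balanced Gaussian and reversible finite-state trees without discretizing the parameters. These methods rely on an additive tree metric, which is not available here. Ren et al. (2026) and Korchinski et al. (2026) study learning in the random hierarchy model, which has discrete symbols on a fixed tree.

**Techniques we borrow.** Recursive majority over blocks of layers, and its use in bottom-up recovery, come from Mossel (1998, 2004). We apply it to pairwise comparisons as in Kendall (1938). Exponential kernels are classically variation diminishing (Karlin, 1968). Reading dimension from the approximation rate of analytic functions goes back to Kolmogorov and Tikhomirov (1959). Our polynomial lower bound follows the strategy of Mossel (2003).

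## 3 Non-linear Latent Hierarchical Causal Models

Let $\mathcal G$ be a DAG with layers $V_0,\dots,V_H$. The $n\ge2$ nodes of $V_0$ are measured, and the others are latent. Each node $v$ carries a variable $z_v\in I=[-1,1]$, and $x=(z_v)_{v\in V_0}$. The joint law factorizes over $\mathcal G$, with conditional densities

$$
p_v(y\mid z_{\mathrm{Pa}(v)})=h_v(y)\exp\{\theta_v\,y-\Lambda_v(\theta_v)\},\qquad \theta_v=\theta_v(z_{\mathrm{Pa}(v)}). \tag{1}
$$

Here $h_v$ is an unknown probability density, $\theta_v$ is an unknown real function, and $\Lambda_v(\theta)=\log\int_I h_v(y)e^{\theta y}dy$. For nodes without parents, $\theta_v=0$.

An example is the additive noise mechanism $f(z_{\mathrm{Pa}(v)})+\mathcal N(0,\sigma^2)$ conditioned to lie in $I$. Our algorithm only compares values of the same coordinate, so each measured variable may also be observed through an unknown strictly monotone map. The goal is to recover $\mathcal G$, up to relabeling of latent nodes, from independent samples of $x$.

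**Definition 1 (Pure child).** A node is a *pure child* of $p$ if $p$ is its only parent. A directed path is *pure* if every node after the first is a pure child.

**Condition 1 (Structure).** Every edge goes from some $V_{l+1}$ to $V_l$. Each latent node has at least $b\ge2$ pure children. Each node has at most $\Delta\ge1$ parents.

Thus $|V_{l+1}|\le|V_l|/b$ and $H\le\log_bn$. Fix $K\ge2$, and let $\Omega_\rho=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,I)<\rho\}$.

**Condition 2 (Regularity).** For every $v$, we have $1/K\le h_v\le K$, and $\theta_v$ extends holomorphically to $\Omega_{1/K}^{\mathrm{Pa}(v)}$ with $|\theta_v|\le K$.

**Condition 3 (Non-degeneracy).**

- (i) If $v$ is a pure child, then $|\theta_v'|\ge1/K$ on $I$.
- (ii) For each parent $p$ of $v$, $|\partial\theta_v/\partial z_p|\ge1/K$ at some point of the cube $I^{\mathrm{Pa}(v)}$.
- (iii) If distinct nodes $u,v$ of one layer both have several parents, then some $2\times2$ minor of the Jacobian of $(\theta_u,\theta_v)$ has absolute value at least $1/K$ at some point of the cube.

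Each requirement concerns one or two mechanisms. We make no faithfulness assumption on the measured distribution.

**Definition 2 (Transmission rate).** A model has *rate* $\lambda\in(0,1]$ if $|\operatorname{Corr}(z_v,z_w)|\ge\lambda^k/K$ whenever a pure path of length $k$ leads from $v$ to $w$.

Conditions 1–3 already imply some rate $\lambda_0(K)>0$ (Appendix A.1).

**Additional notation.** The positive constants $c,C$ depend only on $(b,\Delta,K)$ and may change between occurrences. Further dependence is shown by subscripts. We write $f\asymp g$ for $cg\le f\le Cg$. The $i$-th largest singular value is $\mathrm{sv}_i$, taken to be zero beyond the size of the matrix. For a pure child $v$ of $p$, let $\mathsf T_v\varphi(t)=\mathbb E[\varphi(z_v)\mid z_p=t]$.

## 4 Identifiability Theory

Assume Conditions 1–3 and rate $\lambda$ throughout this section. All proofs are in Appendix A.

**Intuition.** Take $m$ features of each of $r$ variables and form the $m^r$ products. If the variables have only $r-1$ parents, the conditional means of these products are analytic functions of $r-1$ arguments. They are then linearly dependent up to an error of about $\exp(-m^{r/(r-1)})$. If the variables depend on their parents in $r$ independent directions, we want linear independence at the much larger scale $\exp(-m\operatorname{polylog}m)$.

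The difficulty is to find such features for a deep latent variable without knowing any mechanism. We first carry a single monotone bit up the hierarchy. We then show that multiplying features of two pure children doubles the number of sign changes that can be prescribed. A fixed number of layers thus turns bits into as many features as we need.

**One bit per variable.** Order each layer by the smallest index of a measured variable reachable along a pure path. Call the first $b$ pure children $v_1,\dots,v_b$ of a latent node $v$ *selected*. The edges to selected children form a forest.

Replacing $z_v$ by $-z_v$ preserves all conditions. Working upward, we may therefore assume that $\theta_{v_1}$ is increasing for every latent $v$. If $w$ lies below $v$ in the forest, let $e_{vw}\in\{\pm1\}$ be the product of the signs of $\theta'$ along the path.

Fix a block length $k\ge1$. For $v$ above layer $k$, let $D(v)$ be its descendants $k$ layers down in the forest. If $b$ is even, omit the last one, so that $|D(v)|$ is odd. From two independent samples $x,x'$, define

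$$
B_v(x,x')=\begin{cases}\operatorname{sign}(x_v-x'_v),&v\in V_0,\\ B_{v_1}(x,x'),&v\in V_1\cup\dots\cup V_k,\\ \operatorname{sign}\sum_{w\in D(v)}e_{vw}\,\xi_w\,B_w(x,x'),&\text{otherwise.}\end{cases} \tag{2}
$$

The $\xi_w$ are independent $\pm1$ coins with mean $1/2$. Put $g_v(t,t')=\mathbb E[B_v\mid z_v=t,\ z_v'=t']$. Define the *signal* $s_v=\min_{I^2}\partial_tg_v\le 1$ for latent $v$, and $s_v=1$ for measured $v$.

**Lemma 1.** Each $g_v$ is antisymmetric and nondecreasing in $t$. For latent $v$, we have $\partial_tg_v\asymp s_v$ and $\|g_v\|_\infty\le Cs_v$. In layers $1,\dots,k$, we have $s_v\ge c^k$. In higher layers,

$$
s_v\ \ge\ \min\Big\{c\,(b\lambda^2)^{k/2}\min_{w\in D(v)}s_w,\ \ c_{k,\lambda}\Big\}. \tag{3}
$$

**Lemma 2.** Let $w\ne w'$ lie in one layer, with nearest common ancestor $v$ in the forest one or two layers above. Then $\Gamma_{ww'}=\mathbb E[B_w(x,x')B_{w'}(x,x')]$ satisfies $e_{vw}e_{vw'}\Gamma_{ww'}\asymp s_ws_{w'}$.

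Lemma 2 lets us calibrate the bits by the usual three-indicator formula of factor analysis. Suppose a latent node $w$ has a grandparent in the forest. Take its first sibling $w'$ and first cousin $w''$ there, and set

$$
\hat s_w=C_1\big|\hat\Gamma_{ww'}\hat\Gamma_{ww''}/\hat\Gamma_{w'w''}\big|^{1/2}. \tag{4}
$$

For measured $w$, set $\hat s_w=1$. By Lemmas 1 and 2, we can fix $C_1,C_2$, depending only on $(b,\Delta,K)$, such that

$$
\|g_w\|_\infty\le\hat s_w\le C_2s_w \tag{5}
$$

whenever each estimate $\hat\Gamma$ is within a factor of two of $\Gamma$. In the rest of this section, the $\hat s_w$ are any fixed numbers satisfying (5).

**From bits to features.** Define a list $\mathcal L_j(v)$ of $2^j$ nodes as follows. If $j=0$ or $v$ is measured, it consists of $2^j$ copies of $v$. Otherwise it is the concatenation of $\mathcal L_{j-1}(v_1)$ and $\mathcal L_{j-1}(v_2)$.

Each position $\alpha$ in a list receives its own independent reference sample $x^{(\alpha)}$ and its own coins. If the position holds the node $w$, put

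$$Y_\alpha=B_w(x,x^{(\alpha)})/\hat s_w .$$

The main sample $x$ is shared by all positions, and $z$ always refers to that sample.

Fix $R=2^J\ge 4$. The *feature vector* $\mathbf Y_v$ consists of all products $\prod_{\alpha\in A}Y_\alpha$, where $A$ is a possibly empty set of positions in one list $\mathcal L_j(v)$ with $2\le j\le J$. It uses fewer than $2R$ positions and has at most $2^{R+1}$ coordinates. Let

$$\mathcal R(v)=\big\{t\mapsto\mathbb E[\langle a,\mathbf Y_v\rangle\mid z_v=t]\ :\ \|a\|_1\le1\big\}.$$

**Definition 3 (Richness).** A *sign pattern* of degree $j\ge0$ is a polynomial $q(t)=\prod_{i=1}^j\frac{t-t_i}{2}$ with all $t_i\in I$. A set $\mathcal R$ of functions is *$(m,\sigma)$-rich* if, for every sign pattern $q$ of degree at most $m$, some $g\in\mathcal R$ satisfies $gq\ge\sigma q^2$ on $I$.

**Lemma 3 (A mechanism preserves richness).** Let $\mathcal R$ be a compact, convex, symmetric subset of a finite-dimensional space of bounded measurable functions. Let $\mathsf Tg(t)=\int_I g(y)h(y)e^{\theta(t)y-\Lambda(\theta(t))}dy$ be a mechanism of the form (1). Suppose $1/K\le h\le K$ and that $\theta:I\to[-K,K]$ is continuously differentiable with $|\theta'|\ge c$. If $\mathcal R$ is $(m,\sigma)$-rich with $m\ge1$, then $\mathsf T\mathcal R$ is $(m,\sigma(2m)^{-Cm})$-rich.

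**Lemma 4 (Two pure children create richness).** For every node $v$ and $1\le m\le R$, the functions in $\mathcal R(v)$ are bounded by $1$, and $\mathcal R(v)$ is $(m,e^{-Cm\log^2(2m)})$-rich.

Let $\rho=1/(2K^2\Delta)$.

**Lemma 5 (Quantitative injectivity).** Let $w$ be a pure child of $p$. Let $G$ be holomorphic on $\Omega_\rho$, real on $I$, and bounded by $1$. Suppose $\max_I|G|\ge e^{-L}$, where $L\ge2$ and $R\ge CL$. Then some $g\in\mathcal R(w)$ satisfies

$$\Big|\int_IG\,(\mathsf T_wg)\,h_p\Big|\ge e^{-CL\log^2L}.$$

For disjoint sets $S,W$ in one layer, write $\mathbf Y_S=\bigotimes_{u\in S}\mathbf Y_u$ and $\Sigma_{S,W}=\mathbb E[\mathbf Y_S\mathbf Y_W^\top]$. This matrix takes the place of the cross-covariance matrix in the linear theory.

**Theorem 1 (Rank constraint).** There are $m$, $R$ and $\tau>0$, depending only on $(b,\Delta,K)$, with the following property. Let $S,W$ be disjoint subsets of any layer, with $1\le r=|S|\le\Delta+1$ and $|W|\le2\Delta$.

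- (i) If $|\mathrm{Pa}(S)|<r$, then $\mathrm{sv}_{m^r}(\Sigma_{S,W})\le\tau$.
- (ii) Suppose some $r\times r$ minor of the Jacobian of $(\theta_u)_{u\in S}$ has absolute value at least $K^{-\Delta-1}$ at some point of the cube. If $W$ consists of one pure child of each node in $\mathrm{Pa}(S)$, then $\mathrm{sv}_{m^r}(\Sigma_{S,W})\ge4\tau$.

Given estimates $\hat\Sigma_{S,W}$, call $S\subseteq V_l$ *free* if $\mathrm{sv}_{m^{|S|}}(\hat\Sigma_{S,W})>2\tau$ for some $W\subseteq V_l\setminus S$ with $|W|\le2\Delta$.

**Lemma 6.** Suppose every estimate has error at most $\tau$ in operator norm. Let $u\neq v$ lie in $V_l$.

- (i) The node $u$ has a parent if and only if $\{u\}$ is free.
- (ii) If $u$ and $v$ both have parents, they are pure children of the same node if and only if $\{u,v\}$ is not free.
- (iii) Suppose $u$ has several parents, and let $P\subseteq V_{l+1}$ with $|P|\le\Delta$. Then $\mathrm{Pa}(u)\subseteq P$ if and only if $\{u\}\cup\{p_1:p\in P\}$ is not free.

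**Discussion.** The constants in Theorem 1 do not depend on $n$, $H$, $k$ or $\lambda$. Depth affects only the signals $s_w$, and hence the variance of the features. No mechanism is estimated or inverted.

## 5 Causal Discovery Approach

### 5.1 Recovering the layers

The algorithm is given $(b,\Delta,K,\lambda)$. It does not know the depth, the number of latent variables, or any $h_v$ or $\theta_v$. Starting at $l=0$, it repeats these steps.

1. Compute the bits (2) and scales (4) from the graph found so far. Estimate the matrices $\Sigma_{S,W}$ of layer $l$ by sample averages.
2. Set aside the nodes without parents, using Lemma 6(i). Stop if no node remains.
3. Group pure siblings using Lemma 6(ii). Create one node of $V_{l+1}$ for each group.
4. For each remaining node $u$, take as its parents the smallest set $P$ for which the set in Lemma 6(iii) is not free.
5. For each new node $v$, set $e_{vv_1}=1$ and $e_{vv_i}=\operatorname{sign}\hat\Gamma_{v_1v_i}$ for $2\le i\le b$.

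The bits depend on earlier rounds only through edges and signs. Both are recovered exactly with high probability, so estimation errors do not accumulate and all layers can use the same samples.

### 5.2 Sample and time complexity

Let $\gamma=\log_b\big(1/(b\lambda^2)\big)$.

**Theorem 2 (Main result).** Let $\delta\in(0,1/2)$ and $\varepsilon>0$. There is a block length $k$, depending only on $(b,\Delta,K,\lambda,\varepsilon)$, such that the following holds. For every model satisfying Conditions 1–3 with rate $\lambda$, the algorithm returns $\mathcal G$ with probability at least $1-\delta$ from

$$
N=\begin{cases}C_\lambda\,\log(n/\delta),&b\lambda^2>1,\\[2pt] C_{\lambda,\varepsilon}\,n^{C\gamma+\varepsilon}\log(n/\delta),&b\lambda^2\le1\end{cases}
$$

samples. It uses $O(n^{3\Delta+1}N)$ arithmetic operations. In particular, Conditions 1–3 alone imply that $n^C\log(n/\delta)$ samples and operations suffice.

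**Corollary 1 (Identifiability).** If two models satisfy Conditions 1–3, possibly with different constants, and have the same measured distribution, then their graphs agree up to relabeling of latent nodes.

## 6 Lower Bounds

**Theorem 3.** Consider any estimator, with unlimited computation, that uses $N$ samples. Suppose it returns $\mathcal G$ with probability at least $3/4$ for every model with $n$ measured variables that satisfies Conditions 1–3 with rate $\lambda$.

- (i) If $K$ exceeds an absolute constant and $n$ is large enough, then $N\ge c\log n$.
- (ii) Let $b\lambda^2<1$ and $0<\varepsilon<\gamma$. If $K\ge K_0(b,\lambda,\varepsilon)$ and $n=b^H$ with $H\ge2$, then $N\ge c_{\lambda,\varepsilon}\,n^{\gamma-\varepsilon}$.

For large enough $K$, the sample complexity of the class is therefore $\Theta(\log n)$ above the threshold and $n^{\Theta(1)}$ below it. With two pure children, the critical rate is $1/\sqrt2$. Conversely, at any rate $\lambda$, having more than $\lambda^{-2}$ pure children per latent variable removes the statistical cost of depth.

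## 7 Conclusion

We have shown that a nonparametric class of noisy non-linear latent hierarchies can be learned in polynomial time, and we have located the threshold at which depth starts to cost samples. Within this class, the sufficient-statistic condition of Prashant et al. (2025) is unnecessary.

The result has limits. It uses bounded variables, the form (1), analytic links and monotone pure edges, so our class does not contain all models treated in earlier work. The threshold is sharp for the class, and individual models below it may be easier. Finally, the constants and the exponent $C$ from our proof are very large. The algorithm establishes the scaling in $n$, and a practical version remains to be found.

## A Proofs

### A.1 Preliminary facts

**Densities.** Every density (1) lies in $[c,C]$. Hence so does every one-dimensional marginal density, and all variances lie in $[c,1]$. By Cauchy's estimates, the first and second derivatives of each $\theta_v$ are bounded by $C$ on the cube.

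**Analyticity.** On $\Omega_\rho^{\mathrm{Pa}(v)}$, each first derivative of $\theta_v$ is at most $2K^2$ in modulus, so $|\operatorname{Im}\theta_v|\le1$. Consequently $\operatorname{Re}\int h_ve^{\theta_vy}dy\ge e^{-K}\cos1$. For measurable $\varphi$ with $|\varphi|\le1$, it follows that

$$
\mathbb E[\varphi(z_v)\mid z_{\mathrm{Pa}(v)}]\ \text{ extends holomorphically to }\Omega_\rho^{\mathrm{Pa}(v)}\text{, with modulus at most }C. \tag{6}
$$

**Monotonicity.** Let $v$ be a pure child with $\theta_v$ increasing, and let $\varphi$ be bounded and nondecreasing. Differentiating (1) gives

$$
\begin{aligned}(\mathsf T_v\varphi)'(t)&=\frac{\theta_v'(t)}2\iint(y-y')\big(\varphi(y)-\varphi(y')\big)\,p_v(y\mid t)\,p_v(y'\mid t)\,dy\,dy'\\&\asymp\iint(y-y')\big(\varphi(y)-\varphi(y')\big)\,dy\,dy'.\end{aligned} \tag{7}
$$

The last expression does not depend on $t$. This has three consequences:

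- The mechanism is stochastically increasing.
- We have $\min(\mathsf T_v\varphi)'\ge c\max(\mathsf T_v\varphi)'$.
- If the difference quotients of $\varphi$ lie in $[a,a']$ with $a\ge0$, those of $\mathsf T_v\varphi$ lie in $[ca,Ca']$.

Now take a pure path of length $k\ge1$ from $v$ to $w$, with signs chosen so that its mechanisms are increasing. Let $\mu(t)=\mathbb E[z_w\mid z_v=t]$. The third consequence gives $\mu'\ge c^k$, and hence $\operatorname{Cov}(z_v,z_w)\ge c^{k+1}$. These constants depend only on $K$, so every model has some rate $\lambda_0(K)>0$. If the model has rate $\lambda$, the second consequence gives

$$
\min\mu'\ \ge\ c\max\mu'\ \ge\ c\operatorname{Cov}(z_v,\mu(z_v))\ \ge\ c\lambda^k. \tag{8}
$$

**Conditional independence.** Distinct nodes of $V_l$ have disjoint subtrees in the forest. Given layer $l$ and all layers above it, these subtrees are independent, and the law of each depends only on the value of its root. This holds because selected children are pure. We use it below without further comment.

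### A.2 Proof of Lemma 1

Exchanging $x$ and $x'$ negates every bit, which gives antisymmetry. For the other claims we use induction on the layer.

Fix a latent node $v$. For each $w$ below it in the forest, replace $z_w$ by $e_{vw}z_w$ and $B_w$ by $e_{vw}B_w$. All mechanisms in this subtree are now increasing. Each $g_w$ keeps the claimed properties, with the same $s_w$. By quantile coupling, we can realize the subtree given $z_v=t$ as variables $z_w(t)$ that are nondecreasing in $t$.

Suppose first that $v$ is above layer $k$, and put $M=|D(v)|\ge b^k/2$. Let $\Phi(\mu)$ be the mean of the majority of $M$ independent signs with means $(\mu_w)$. Then $\partial_w\Phi\ge0$ is the probability that the other $M-1$ signs tie, and

$$
g_v(t,t')=\mathbb E\,\Phi\Big(\big(\tfrac12g_w(z_w(t),z_w'(t'))\big)_{w\in D(v)}\Big). \tag{9}
$$

**Comparable derivatives.** For any latent $v$, let $G(y,y')$ be the mean of $B_v$ given the values $y,y'\in I^b$ of its selected children in the two samples. This function is nondecreasing in each $y_i$. Above layer $k$, this follows from the coupling and the monotonicity of $\Phi$ and the $g_w$. In layers $1,\dots,k$, it holds because $G=g_{v_1}(y_1,y_1')$. We have

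$$g_v(t,t')=\iint G(y,y')\prod_{i=1}^b p_{v_i}(y_i\mid t)\,p_{v_i}(y_i'\mid t')\,dy\,dy'.$$

Differentiating in $t$ gives $b$ nonnegative terms. Apply (7) to the coordinate $y_i$ in the $i$-th term, and bound the other densities above and below. Each term is then within constant factors of a quantity independent of $(t,t')$. Hence $\partial_tg_v\asymp s_v$, with constants independent of $k$. Since $g_v(t,t)=0$, we also get $\|g_v\|_\infty\le Cs_v$.

**Layers $1,\dots,k$.** Here $g_v(\cdot,t')=\mathsf T_{v_1}\varphi$, where $\varphi(y)=\mathbb E[g_{v_1}(y,z'_{v_1})\mid z_v'=t']$. The difference quotients of $\varphi$ are at least $cs_{v_1}$. For measured $v_1$, this holds because $\varphi=2F-1$ for a distribution function $F$ with density at least $c$. So $s_v\ge cs_{v_1}$, and therefore $s_v\ge c^k$.

**Higher layers.** Let $\kappa$ be a lower bound for all the $\partial_w\Phi$ on the box $\{|\mu_w|\le\|g_w\|_\infty/2\text{ for all }w\}$. For $t_1>t_0$, (8) and (9) give

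$$
g_v(t_1,t')-g_v(t_0,t')\ \ge\ \frac\kappa2\sum_ws_w\,\mathbb E[z_w(t_1)-z_w(t_0)]\ \ge\ c\kappa\lambda^k(t_1-t_0)\sum_ws_w .
$$

Thus $s_v\ge c\kappa\lambda^k\sum_ws_w$.

At $\mu=0$, the tie probability is at least $1/(2\sqrt M)$. Moving to $\mu$ changes it by at most $\sum_w|\mu_w|$. So if all $s_w\le c_0M^{-3/2}$, for a small constant $c_0$, we may take $\kappa=1/(4\sqrt M)$. This gives $s_v\ge c\lambda^k\sqrt M\min_ws_w$.

Otherwise some $s_w$ exceeds $c_0M^{-3/2}$. Since $|\mu_w|\le1/2$, we may always take $\kappa=4^{-M}$. Then $s_v\ge c\,4^{-M}\lambda^kM^{-3/2}$. The two cases prove (3). ∎

### A.3 Proof of Lemma 2

Let $G_w(t,t')=e_{vw}\mathbb E[B_w\mid z_v=t,z_v'=t']$, and change signs as in A.2. The function $y\mapsto\mathbb E[g_w(y,z_w')\mid z_v'=t']$ has difference quotients $\asymp s_w$. This follows from Lemma 1 if $w$ is latent, and from the density bounds if $w$ is measured.

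One or two applications of (7) give $\partial_tG_w\asymp s_w$. By antisymmetry, $G_w(t,t')/(t-t')\asymp s_w$. The two bits are independent given $(z_v,z_v')$, so

$$e_{vw}e_{vw'}\Gamma_{ww'}=\mathbb E[G_wG_{w'}]\asymp s_ws_{w'}\,\mathbb E(z_v-z_v')^2\asymp s_ws_{w'}.\qquad∎$$

### A.4 Proof of Lemma 3

Reflecting $t$ if necessary, assume that $\theta$ is increasing. Fix a sign pattern $q$ with roots $t_1,\dots,t_j$, where $j\le m$. Put $\sigma'=\sigma(2m)^{-Cm}$.

It suffices to find, for each finitely supported probability measure $\nu$ on $I$, some $g\in\mathcal R$ with

$$
\int q\,\mathsf Tg\,d\nu\ \ge\ \sigma'\int q^2\,d\nu. \tag{10}
$$

Indeed, the minimax theorem then gives, for each finite subset of $I$, a single $g$ with $q\,\mathsf Tg\ge\sigma'q^2$ on that subset. Compactness of $\mathcal R$ extends this to all of $I$.

We may assume that $\int q^2d\nu>0$. The left side of (10) equals $\int_IFgh$, where

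$$F(y)=\int q(t)\,e^{\theta(t)y-\Lambda(\theta(t))}\,d\nu(t).$$

Descartes' rule for exponential sums says that the number of real zeros of a nonzero sum is at most the number of sign changes in its coefficients, ordered by exponent. So $F$ has at most $j$ real zeros.

Let $\tilde q$ be the sign pattern whose roots are the sign changes of $F$ in the interior of $I$. Then $F\tilde q$ has constant sign on $I$. By richness and symmetry, some $g\in\mathcal R$ satisfies

$$\int_IFgh\ \ge\ \frac\sigma K\int_I|F|\,|\tilde q|. \tag{11}$$

The roots of $\tilde q$ leave a gap of length at least $1/m$ in $I$. So there is an interval $U\subset I$ of length $1/(3m)$ at distance at least $1/(3m)$ from every root. On $U$ we have $|\tilde q|\ge(6m)^{-m}$.

It remains to bound $\int_U|F|$ from below. Let $\omega=1/(6m^2)$, let $\mathsf Sf(y)=f(y+\omega)$, and put $\mathsf D=\prod_{i=1}^j(\mathsf S-e^{\omega\theta(t_i)})$. For $y\in I$,

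$$
\mathsf DF(y)=\int q(t)\prod_{i=1}^j\big(e^{\omega\theta(t)}-e^{\omega\theta(t_i)}\big)\,e^{\theta(t)y-\Lambda(\theta(t))}d\nu(t)\ \ge\ c\,(c\omega)^m\int q^2d\nu .
$$

The inequality holds because the $i$-th factor is $(t-t_i)/2$ times a number that is at least $c\omega$.

The operator $\mathsf D$ is a combination of shifts by at most $m\omega=|U|/2$, and the absolute values of its coefficients sum to at most $C^m$. Integrating over the left half of $U$ therefore gives

$$C^m\int_U|F|\ \ge\ \frac{c\,(c\omega)^m}{6m}\int q^2d\nu.$$

Together with (11) and the bound on $|\tilde q|$, this proves (10). ∎

### A.5 Proof of Lemma 4

All nodes of a list $\mathcal L_j(v)$ lie in one layer, and only measured nodes can repeat. Condition on that layer and those above it in the main sample. The $Y_\alpha$ of the list are then independent, because their reference samples and coins are independent. A position holding $w$ has conditional mean $f_w(z_w)$, where

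$$f_w(t)=\mathbb E\,g_w(t,z_w')/\hat s_w .$$

By (5), $|f_w|\le1$, which proves boundedness. The difference quotients of $f_w$ are at least $c$, by (5) for latent $w$ and by the density bounds for measured $w$.

Define $\mathcal R_j(v)$ like $\mathcal R(v)$, but using only the list $\mathcal L_j(v)$. The set $\mathcal R_0(w)$ contains $1$ and $(f_w-f_w(t_1))/2$ for every $t_1\in I$. So it is $(1,\sigma_0)$-rich for a constant $\sigma_0\in(0,1]$.

If two sets are $(m,\sigma)$-rich, the set of their pairwise products is $(2m,\sigma^2)$-rich. To see this, factor $q=q_1q_2$ with both degrees at most $m$, and multiply the inequalities $g_iq_i\ge\sigma q_i^2$.

For latent $v$, the set $\mathcal R_{j+1}(v)$ contains all products of a function in $\mathsf T_{v_1}\mathcal R_j(v_1)$ and a function in $\mathsf T_{v_2}\mathcal R_j(v_2)$. This uses conditional independence and $\|a\otimes a'\|_1=\|a\|_1\|a'\|_1$. For measured $v$, it contains all products of two functions in $\mathcal R_j(v)$. By Lemma 3 and induction, $\mathcal R_j(v)$ is $(2^j,\sigma_j)$-rich in both cases, where

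$$\sigma_{j+1}=\big(\sigma_j\,2^{-C(j+1)2^j}\big)^2 .$$

The quantity $2^{-j}\log(1/\sigma_j)$ increases by at most $C(j+1)$ at step $j$. Hence $\log(1/\sigma_j)\le C2^j(j+1)^2$. Finally, take the least $j\ge2$ with $2^j\ge m$, and use $\mathcal R_j(v)\subseteq\mathcal R(v)$. ∎

### A.6 Proof of Lemma 5

Choose $t_*\in I$ with $|G(t_*)|\ge e^{-L}$. Map $\Omega_\rho$ conformally onto the unit disc, sending $t_*$ to $0$. Since $I$ has finite hyperbolic diameter in $\Omega_\rho$, its image lies in a disc $\{|\zeta|\le r_0\}$ with $r_0<1$ depending only on $\rho$. If $G$ has $d$ zeros in $I$, Jensen's formula gives $e^{-L}\le r_0^d$. So $d\le CL$.

Let $q$ be the sign pattern whose roots are the sign changes of $G$ in the interior of $I$. Then $G/q$ is holomorphic, and $|q|\ge(\rho/4)^d$ on $\partial\Omega_{\rho/2}$. By the maximum principle, $|q|\ge(\rho/4)^d|G|$ on $I$. Also $|G'|\le C$ on $I$, so $\int_IG^2\ge ce^{-3L}$. Therefore

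$$\int_I|G|\,|q|\ge e^{-CL}.$$

By Lemmas 3 and 4, some $g\in\mathcal R(w)$ satisfies $q\,\mathsf T_wg\ge e^{-CL\log^2L}q^2$. The product $G\,\mathsf T_wg$ then has constant sign almost everywhere, and its absolute value is at least $e^{-CL\log^2L}|G||q|$. Integrating against $h_p\ge1/K$ completes the proof. ∎

### A.7 Proof of Theorem 1

Let $m\ge4$, to be fixed at the end. Put $L_*=C_3\,m\log^{4\Delta+2}m$ for a large constant $C_3$ independent of $m$. Let $R$ be the least power of two that is at least $L_*$, and let $\tau=e^{-L_*}/4$.

**Part (ii).** Write $Q=\mathrm{Pa}(S)$, so $|Q|=|W|\le2\Delta$. For a coefficient vector $a$, put $F_a(z_Q)=\mathbb E[\langle a,\mathbf Y_S\rangle\mid z_Q]$.

*Step 1: a box of natural parameters.* The derivatives of the $\theta_u$ up to order two are bounded. So there is a point at distance at least $c$ from the boundary of $I^Q$ where the given minor has absolute value at least $K^{-\Delta-1}/2$. Freeze the coordinates outside that minor. The resulting map has inverse differential of norm at most $C$ at this point, and bounded second derivatives. By the quantitative inverse function theorem, the image of $(\theta_u)_{u\in S}$ contains a box $\prod_{u\in S}I_u$ with sides of length $c$.

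*Step 2: interpolation.* Fix $u\in S$, and let $\vartheta_u$ map $I$ affinely onto $I_u$. Let $\mathsf T$ be the mechanism with base density $h_u$ and link $\vartheta_u$. By Lemmas 3 and 4, $\mathsf T\mathcal R(u)$ is $(m,\sigma)$-rich with $\sigma=e^{-Cm\log^2m}$.

Take equally spaced points $-1=t_1<\dots<t_m=1$. For any $\beta\in\mathbb R^m$, we can place roots at midpoints of consecutive $t_i$ to obtain a sign pattern $q$ for which the numbers $\beta_iq(t_i)$ are all nonnegative or all nonpositive. Moreover, $|q(t_i)|\ge(2m)^{-m}$. Hence

$$\max_{f\in\mathsf T\mathcal R(u)}\sum_i\beta_if(t_i)\ \ge\ \sigma(2m)^{-m}\|\beta\|_1 .$$

By convex separation, the vectors $(f(t_i))_{i\le m}$ cover the $\ell_\infty$ ball of radius $\sigma(2m)^{-m}$. So there are vectors $a_{u,1},\dots,a_{u,m}$, of $\ell_1$ norm at most $e^{Cm\log^2m}$, such that $\langle a_{u,i},\mathbf Y_u\rangle$ has conditional mean $\mathbf 1\{i=j\}$ when $\theta_u=\vartheta_u(t_j)$.

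For an array $\beta$ indexed by $\mathbf i\in\{1,\dots,m\}^S$, let $a(\beta)=\sum_{\mathbf i}\beta_{\mathbf i}\bigotimes_ua_{u,i_u}$. By Step 1 and conditional independence, $F_{a(\beta)}$ takes each value $\beta_{\mathbf i}$ somewhere on $I^Q$. Also $\|a(\beta)\|_1\le e^{Cm\log^2m}\|\beta\|_\infty$. The vectors $a(\beta)$ therefore form a space $E$ of dimension $m^r$, and

$$\max_{I^Q}|F_a|\ \ge\ e^{-Cm\log^2m}\|a\|_1\qquad(a\in E). \tag{12}$$

*Step 3: detection.* The density of $z_Q$ is $\pi(z_Q)\prod_{p\in Q}h_p(z_p)$, where

$$\pi(\zeta)=\mathbb E\prod_{p\in Q}e^{\theta_p\zeta_p-\Lambda_p(\theta_p)}$$

and the expectation is over the parents of $Q$. The function $\pi$ is entire, at most $C$ in modulus on $\Omega_\rho^Q$, and at least $c$ on $I^Q$.

Let $w_p\in W$ be the pure child of $p$. If $g_p\in\mathcal R(w_p)$ has coefficient vector $a_p'$, then

$$a^\top\Sigma_{S,W}\bigotimes_{p\in Q}a'_p=\int_{I^Q}F_a\,\pi\prod_{p\in Q}(\mathsf T_{w_p}g_p)(z_p)\,h_p(z_p)\,dz_Q. \tag{13}$$

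Fix $a\in E$ with $\|a\|_1=1$. By (6) and (12), there is $C\ge1$ such that $G_0=F_a\pi/C$ is holomorphic and bounded by $1$ on $\Omega_\rho^Q$, and $\max_{I^Q}|G_0|\ge e^{-L_0}$ with $L_0=Cm\log^2m$.

We integrate out the coordinates one at a time. Given $G_i$, choose a remaining coordinate $p$ and freeze the others at a maximizer of $|G_i|$ on the real cube. Lemma 5 supplies $g_p$. Now let the other coordinates vary again, and put

$$G_{i+1}=\int_IG_i\,(\mathsf T_{w_p}g_p)\,h_p\,dz_p .$$

This function is holomorphic, real on the real cube, and bounded by $1$. Its maximum modulus on the real cube is at least $e^{-L_{i+1}}$, where $L_{i+1}=CL_i\log^2L_i$. Thus $L_i\le Cm\log^{2i+2}m$ for $i\le2\Delta$. If $C_3$ is large enough, the hypothesis $R\ge CL_i$ holds at every step, and $L_{|Q|}\le L_*$.

So (13) has absolute value at least $e^{-L_*}$, while $\|\bigotimes_pa_p'\|_1\le1$. For all $a\in E$, this gives

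$$\|\Sigma_{S,W}^\top a\|_2\ \ge\ \|\Sigma_{S,W}^\top a\|_\infty\ \ge\ e^{-L_*}\|a\|_1\ \ge\ 4\tau\|a\|_2.$$

Since $\dim E=m^r$, part (ii) follows.

**Part (i).** Again let $Q=\mathrm{Pa}(S)$, so now $|Q|\le r-1\le\Delta$. The vectors $\mathbf Y_S$ and $\mathbf Y_W$ are independent given $z_Q$. Hence

$$\Sigma_{S,W}=\mathbb E\big[\mathbf f(z_Q)\,\mathbf g(z_Q)^\top\big],\qquad\mathbf f=\mathbb E[\mathbf Y_S\mid z_Q],\quad\mathbf g=\mathbb E[\mathbf Y_W\mid z_Q].$$

The entries of $\mathbf g$ are bounded by $1$. If $Q$ is empty, the rank is at most one and we are done.

Otherwise let $d=\lceil m^{1+1/\Delta}\rceil-1$, so that $d^{|Q|}<m^r$. By (6), each entry of $\mathbf f$ is holomorphic and bounded by $C$ on $\Omega_\rho^Q$. Bernstein's estimate bounds its tensor Chebyshev coefficient of multi-degree $\mathbf i$ by $Ce^{-c\|\mathbf i\|_1}$. Keeping only degrees below $d$ in each variable therefore changes the entry by at most $Ce^{-cd}$ on $I^Q$.

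This truncation replaces $\Sigma_{S,W}$ by a matrix of rank at most $d^{|Q|}<m^r$. The matrix has at most $e^{CR}$ entries, so

$$\mathrm{sv}_{m^r}(\Sigma_{S,W})\ \le\ \exp\big(Cm\log^{4\Delta+2}m-c\,m^{1+1/\Delta}\big).$$

This is at most $\tau$ once $m$ is large enough in terms of $(b,\Delta,K)$. Fix such an $m$. ∎

### A.8 Proof of Lemma 6

An error of operator norm $\tau$ moves each singular value by at most $\tau$. By Theorem 1(i), a set with fewer parents than members is therefore not free. This covers a node without parents, a pair of pure siblings, and the case $\mathrm{Pa}(u)\subseteq P$ of (iii).

In every other case, the set $S$ has at most $2\Delta$ parents and contains at most one pure child of each. Since $b\ge2$, a set $W$ as in Theorem 1(ii) exists. It remains to exhibit the minor.

For (i), use Condition 3(ii).

For (ii), if both nodes have several parents, use Condition 3(iii). Otherwise one node, say $u$, is a pure child of some $p$, and $v$ has a parent $p'\ne p$. The minor in the coordinates $(p,p')$ is $\theta_u'\,\partial_{p'}\theta_v$. Its absolute value is at least $K^{-2}$ at some point.

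For (iii), take $p'\in\mathrm{Pa}(u)\setminus P$. The Jacobian in the coordinates $P\cup\{p'\}$ is triangular, with determinant $\pm\,\partial_{p'}\theta_u\prod_{p\in P}\theta_{p_1}'$. Its absolute value is at least $K^{-\Delta-1}$ at some point. ∎

### A.9 Proof of Theorem 2 and Corollary 1

**Signal size.** We first find a lower bound $s\le1$ for all the $s_v$. Let $a_k=c(b\lambda^2)^{k/2}$ be the factor in (3), where we may take $c\le1$.

If $b\lambda^2>1$, choose $k$ with $a_k\ge1$. Lemma 1 and induction give $s=c_\lambda$.

If $b\lambda^2\le1$, the recursion (3) is applied at most $(\log_bn)/k$ times along any path. So we may take

$$s=c_{k,\lambda}\,a_k^{(\log_bn)/k}\ \ge\ c_{k,\lambda}\,n^{-\gamma/2-C/k}. \tag{14}$$

**Concentration.** A matrix $\Sigma_{S,W}$ involves at most $d_0=2R(3\Delta+1)$ list positions. Split the data into groups of $d_0+1$ samples, consisting of one main sample and $d_0$ references. Draw an independent set of coins for each reference in each group. For each pair $(S,W)$, assign distinct references to its positions in a fixed order.

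Consider the $\Gamma_{ww'}$ of Lemma 2 and the entries of all the $\Sigma_{S,W}$ before division by the scales. Define all of these using the *true* graph and signs. They form a deterministic family of at most $Cn^{3\Delta+1}$ expectations of variables bounded by $1$. Each group gives one independent evaluation of each variable.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all their sample averages have error at most $cs^{d_0}$, provided that

$$N\ge Cs^{-2d_0}\log(n/\delta). \tag{15}$$

Here $c$ can be made as small as needed by increasing $C$. Assume that this event occurs.

**Correctness.** Suppose the graph and the signs have been recovered through layer $l$. The bits computed by the algorithm are then the ones defined by the true graph.

By Lemma 2, each relevant $|\Gamma_{ww'}|$ is at least $cs^2$. So its estimate has the correct sign and is within a factor of two. A latent node used by $\mathbf Y_u$, for $u\in V_l$, lies at least two layers below $u$ in the forest. Its scale (4) is therefore available and satisfies (5).

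The scales depend on the data. This causes no difficulty, because Theorem 1 holds for every choice of numbers satisfying (5). Let $\Sigma_{S,W}$ be the population matrix for the scales actually computed. Each entry is one of the expectations above divided by at most $d_0$ scales, and each scale is at least $s$. The matrices have constant size, so $\|\hat\Sigma_{S,W}-\Sigma_{S,W}\|\le\tau$.

By Lemma 6, steps 2–4 recover $V_{l+1}$ and all its edges into $V_l$. By Lemma 2, step 5 recovers the signs. The algorithm stops exactly at $l=H$, so it returns $\mathcal G$.

**Complexity.** The exponent $d_0$ depends only on $(b,\Delta,K)$. If $b\lambda^2>1$, then (15) reads $N\ge C_\lambda\log(n/\delta)$. Otherwise, insert (14) into (15) and choose $k$ so that $2d_0C/k\le\varepsilon$.

For each group, computing all bits takes $O(n)$ operations and updating all averages takes $O(n^{3\Delta+1})$. Each singular value comparison is a semidefiniteness test on a matrix of constant size. The last statement of the theorem follows by taking $\lambda=\lambda_0(K)$ and $\varepsilon=1$.

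For Corollary 1, both models lie in the class with $b=2$ and the larger values of $\Delta$ and $K$. The output of the algorithm has the same law under both models. With $\delta=1/4$, it equals each of the two graphs with probability at least $3/4$, so the graphs agree. ∎

### A.10 Proof of Theorem 3

**Part (i).** Use one layer of $n'=\lfloor n/b\rfloor$ latent nodes, with $h_v=1/2$ at every node and $\theta_v(t)=t$ at every child. Give each latent node $b-1$ fixed children, and assign $n'$ further children by a permutation. Any remaining measured nodes have no parents.

This gives $n'!$ distinct graphs. For $K$ above an absolute constant, all these models satisfy Conditions 1–3 with rate $1$. Their measured densities lie in $[c^n,C^n]$, so the pairwise Kullback–Leibler divergences of $N$ samples are at most $CnN$. Fano's inequality gives $CnN+\log2\ge\frac34\log(n'!)$, and hence $N\ge c\log n$.

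**Part (ii).** Constants in this part may depend on $\lambda$ and $\varepsilon$. Choose $\beta>0$ with $\lambda^2<\tanh^2\beta<\lambda^2b^\varepsilon$. Use the complete $b$-ary tree of depth $H$, with $\theta(t)=\beta t$ on every edge. Give all nodes the same even density $h$, bounded above and below. We take $h$ sufficiently close, in the weak sense, to the uniform law on $\{-1,1\}$. In this limit, $\Lambda\to\log\cosh$ in $C^2[-\beta,\beta]$.

*The model has rate $\lambda$.* We have $\Lambda'(0)=0$ and $\tanh(\beta t)\ge t\tanh\beta$ on $[0,1]$. So for suitable $h$,

$$\mathsf T\,\mathrm{id}(t)=\Lambda'(\beta t)\ge\lambda t\qquad(0\le t\le1).$$

For odd $\varphi$,

$$\mathsf T\varphi(t)=2e^{-\Lambda(\beta t)}\int_0^1\varphi(y)\sinh(\beta ty)h(y)\,dy.$$

Thus $\mathsf T$ preserves the cone of odd functions that are nonnegative on $[0,1]$. It follows that $\mathsf T^k\mathrm{id}(t)\ge\lambda^kt$ on $[0,1]$. All marginals are even, so $\operatorname{Cov}(z_v,z_w)\ge\lambda^k\operatorname{Var}(z_v)$ along paths of length $k$. The model therefore belongs to the class when $K\ge K_0(b,\lambda,\varepsilon)$.

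*Information contracts.* For a channel from $Z$ to $Y$, let $\eta$ be the supremum over input laws of the squared maximal correlation. Then $\mathrm{MI}(U;Y)\le\eta\,\mathrm{MI}(U;Z)$ for every Markov chain $U\to Z\to Y$, where $\mathrm{MI}$ is mutual information (Polyanskiy and Wu, 2017, Theorems 3 and 4).

The squared maximal correlation is at most the $\chi^2$-information. For our mechanism, the latter is

$$\int_I\frac{\operatorname{Var}\ell(Z,y)}{\mathbb E\,\ell(Z,y)}\,h(y)\,dy,\qquad\ell(t,y)=e^{\beta ty-\Lambda(\beta t)}.$$

The ratio is Lipschitz in $y$, uniformly in the law of $Z$. So as $h$ approaches the two-point law, the integral converges, uniformly in the law of $Z$, to

$$\frac{\operatorname{Var}(\tanh\beta Z)}{1-(\mathbb E\tanh\beta Z)^2}\ \le\ \tanh^2\beta .$$

We may thus fix $h$ with $\eta\le\lambda^2b^\varepsilon$.

Contraction coefficients are submultiplicative under composition. They are also subadditive over outputs $Y_1,Y_2$ that are independent given $Z$, since

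$$\mathrm{MI}(U;Y_1,Y_2)\le\eta_1\mathrm{MI}(U;Z)+\eta_2\mathrm{MI}(U;Z\mid Y_1)\le(\eta_1+\eta_2)\,\mathrm{MI}(U;Z).$$

This is the argument of Evans and Schulman (1999). Let $w$ be a grandchild of the root, and let $X_w$ be its block of measured descendants (or $z_w$ itself if $H=2$). Then

$$\mathrm{MI}(z_{\mathrm{Pa}(w)};X_w)\ \le\ (b\eta)^{H-2}\,\mathrm{MI}(z_{\mathrm{Pa}(w)};z_w)\ \le\ Cn^{-\gamma+\varepsilon}.$$

*Two hypotheses.* Exchange two grandchildren of the root that have different parents, together with their subtrees. This changes the graph, even up to relabeling of latent nodes, but preserves the law of each block $X_w$.

Let $P_1,P_2$ be the two measured laws, and let $P_0$ be the product of the $b^2$ block laws. By the chain rule and data processing,

$$\mathrm{KL}(P_i\,\|\,P_0)=\sum_w\mathrm{MI}\big(X_w;(X_{w'})_{w'<w}\big)\le\sum_w\mathrm{MI}(X_w;z_{\mathrm{Pa}(w)})\le Cn^{-\gamma+\varepsilon}.$$

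By Pinsker's inequality and the triangle inequality, the total variation distance between $P_1^{\otimes N}$ and $P_2^{\otimes N}$ is at most $C(Nn^{-\gamma+\varepsilon})^{1/2}$. Success with probability $3/4$ under both laws requires this distance to be at least $1/2$. Hence $N\ge cn^{\gamma-\varepsilon}$. ∎

## B Discussion on the Conditions

**Earlier assumptions fail within the class.** Let a latent variable have two measured pure children, with $\theta_1(t)=t$ and $\theta_2(t)=t+t^2/4$. Its posterior density is proportional to a fixed positive function times

$$\exp\{(x_1+x_2)\,t+x_2t^2/4\}.$$

This density has full support, so the latent variable is not a function of the measurements, as Kong et al. (2023) require. Different points $(x_1,x_2)$ give different posteriors. A continuous scalar sufficient statistic, as Prashant et al. (2025) require, would therefore map a square injectively into a line, which is impossible. Finally, no reparametrization of $t$ makes both links affine, so the affine-score assumption of Li et al. (2026) also fails.

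**The logarithmic regime contains non-linear models on all our graphs.** Fix any $\lambda<1$, and choose $\beta$ and $h$ as in A.10 so that $\Lambda'(\beta t)\ge\lambda t$ on $[0,1]$. Give each pure child the base density $h$ and any odd link satisfying Conditions 2 and 3 with $\theta_v(t)\ge\beta t$ on $[0,1]$. An example is $\beta\tanh(a_vt)/\tanh a_v$, with $a_v\in[1,2]$ varying between nodes. All other mechanisms are arbitrary, subject to Conditions 2 and 3.

The cone argument of A.10 gives $\mu(1)-\mu(-1)\ge2\lambda^k$ along every pure path of length $k$, with $\mu$ as in A.1. By (7), $\mu'\ge c\lambda^k$. So the model has rate $\lambda$ after enlarging $K$ by an amount independent of the size of the graph. Taking $\lambda>1/\sqrt2$ places it in the logarithmic regime even when $b=2$.
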